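# Global error bounds for systems of convex polynomials in Banach spaces: a closed range theorem with sharp exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finitely many continuous convex polynomial inequalities on a real Banach space, with nonempty solution set $S$ and residual $r$. Suppose that the derivative of every partial sum of the polynomials has closed range, as it always does in finite dimensions. We prove, with no constraint qualification and no asymptotic condition, that $d(x,S)\le\tau(1+\|x\|)^\theta(r(x)+r(x)^\gamma)$ for all $x$. The exponents are given by explicit products of degrees, and $\theta<1/2$. For every list of degrees, both are optimal for some system in Hilbert space. The closed range condition is also necessary if the bound is required for all subsystems, right-hand sides and polyhedral constraints. In the same sense it is equivalent to a Frank–Wolfe type existence theorem.

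Mathematics Subject Classification: 49J52, 90C25, 90C31, 46G25.

Key words: Error bound, convex polynomial, Banach space, closed range.

## 1 Introduction

Let $X$ be a real Banach space and let $f_i:X\to\mathbb R$, $i\in I:=\{1,\dots,p\}$, be continuous convex polynomials. We write $S$ for the set of solutions of
$$f_i(x)\le 0\quad\text{for all } i\in I, \tag{1}$$
and $r(x):=\max_i[f_i(x)]_+$ for the residual. A polyhedral constraint $x\in K$ is included by listing the finitely many affine inequalities of $K$ among the $f_i$. We look for global error bounds of the form
$$d(x,S)\le\tau(1+\|x\|)^{\theta}\big(r(x)+r(x)^\gamma\big)\quad\text{for all }x\in X, \tag{2}$$
with $0<\gamma\le1$ and $\theta\ge0$. The bound is *Lipschitzian* if $\gamma=1$ and *unweighted* if $\theta=0$.

Hoffman [6] proved the unweighted Lipschitzian bound for affine systems. Ioffe [7] extended it to Banach spaces, allowing linear equations with closed range. For convex systems with a Slater point, Robinson's argument [15] gives $\gamma=\theta=1$. The weight was removed for convex quadratic systems in $\mathbb R^n$ by Luo and Luo [11], W. Li [10], and Wang and Pang [17]. Ngai and Théra [13] treated convex quadratic systems in Banach spaces, deriving global bounds from local bounds for subsystems.

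Higher degrees were studied by Yang [18] and G. Li [8, 9]. Here the weight cannot always be removed, even in $\mathbb R^n$ (see [14, Example 2]). Our starting point is the paper of Ngai [12]. Under an asymptotic condition $(\mathcal A_\infty)$, it proves an unweighted Hölderian bound and shows that the Lipschitzian bound is equivalent to Abadie's condition. Without $(\mathcal A_\infty)$, it gives bounds involving all the derivatives of the $f_i$. For local bounds in $\mathbb R^n$ and degrees at most $d$, Yi, Li and Pong [19] recently obtained the exponent $d^{-\min\{n,p\}}$, answering a question of Borwein, Li and Yao [2].

These results for higher degrees are finite-dimensional, and they fail in Banach spaces without a further hypothesis. Let $A=\operatorname{diag}(2^{-k})$ on $\ell^2$, with unit vectors $e_k$. For the inequality $\|Ax\|^2\le1$, the points $2^{k+1}e_k$ show that (2) is false for every $\theta<1$.

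This paper identifies the missing hypothesis and determines the best exponents under it. Say that a convex polynomial $f$ *has closed range* if $f'(X)$ is norm closed in $X^*$. The hypothesis is
$$(\mathrm{CR})\qquad f_J:=\sum_{i\in J}f_i\ \text{ has closed range for every }J\subseteq I.$$
Theorem 3 shows that this is a condition on linear operators, and that it always holds in $\mathbb R^n$. Suppose, for example, that $f_i(x)=\|A_ix\|^{d_i}+a_i(x)$, with $d_i$ even, $A_i:X\to L^{d_i}$ bounded and linear, and $a_i$ affine. Then (CR) says that each operator $(A_i)_{i\in J}$ has closed range.

Put $d_i:=\max\{1,\deg f_i\}$ and, when $S\ne\emptyset$,
$$I_0:=\{i: f_i=0\text{ on }S\},\qquad I_\infty:=\{i: f_i'\text{ is unbounded on }S\}.$$
Our main result, Theorem 11, states that (CR) implies (2) with
$$\gamma=\prod_{i\in I_0}\frac1{d_i},\qquad \theta=\frac12\Big(1-\prod_{i\in I_\infty}\frac2{d_i}\Big), \tag{3}$$
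where empty products equal $1$. In particular, $\theta=0$ for quadratic systems.

Section 2 develops the closed range property. Section 3 proves the Lipschitzian bounds. It also characterizes the unweighted one when the nonaffine $f_i$ are bounded below on $S$. Section 4 proves the main result and characterizes error bounds on bounded sets for an arbitrary consistent system. Section 5 shows that (CR) is necessary when the subsystem, the right-hand side and the polyhedron may vary. It also shows that both exponents in (3) are optimal in Hilbert space. We do not claim that $\theta$ is optimal in $\mathbb R^n$.

## 2 Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They depend on the polynomials but not on the points considered.

Let $f$ be a continuous convex polynomial and $d=\max\{1,\deg f\}$. Write
$$f=f(0)+\ell+g,\qquad \ell:=f'(0).$$
Then $g\ge0$. Let $|\cdot|_f$ be the Minkowski functional of $\{x: g(x)\le1,\ g(-x)\le1\}$. It is a continuous seminorm, whose kernel we denote by $L$.

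The next lemma rests on the equivalence of norms on univariate polynomials. Related estimates appear in [3] and [16].

**Lemma 1** *For all $x,h\in X$,*
$$c\min\{|x|_f^2,|x|_f^d\}\le g(x)\le C\max\{|x|_f^2,|x|_f^d\}, \tag{4}$$
$$|g'(x)h|\le C(1+g(x))^{1-1/d}\,|h|_f, \tag{5}$$
$$g'(x)x\ge(1+c)\,g(x). \tag{6}$$

*Proof.* We may assume $d\ge2$. Let $\varphi$ be a convex polynomial on $\mathbb R$ of degree at most $d$, with $\varphi(0)=\varphi'(0)=0$. Since $0\le\varphi\le\varphi(1)$ on $[0,1]$, the absolute values of its coefficients sum to at most $\kappa\varphi(1)$, where $\kappa=\kappa(d)\ge1$. This gives the upper bound in
$$\kappa^{-1}\min\{s^2,|s|^d\}\,\varphi(1)\le\varphi(s)\le\kappa\max\{s^2,|s|^d\}\,\varphi(1),\qquad s\in\mathbb R. \tag{7}$$
The lower bound follows by applying the upper bound to $\varphi(s\,\cdot)$ at $1/s$.

If $|x|_f=0$, the polynomial $s\mapsto g(sx)$ is bounded, hence zero. Otherwise $x=\pm|x|_fu$ with $g(u)=1$, and (7) gives (4).

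Put $G=1+g(x)$. If $|h|_f\le G^{1/d}$, then convexity, (7) and (4) give
$$g'(x)h\le g(x+h)\le\tfrac12g(2x)+\tfrac12g(2h)\le CG.$$
This proves (5) by homogeneity.

Finally, take $\varphi(t)=g(tx)$ and $s=1/(2\kappa)$. Then $\varphi(1)-(1-s)\varphi'(1)\le\varphi(s)\le\frac s2\varphi(1)$, which gives (6). □

Let $Y$ be the completion of $(X/L,|\cdot|_f)$ and let $T:X\to Y$ be the canonical map. By (4) and (5), $g=\hat g\circ T$ for a continuous convex function $\hat g$ on $Y$. Passing to limits, we see that $\hat g$ satisfies (4) and is a polynomial of degree at most $d$ on every line.

The reflexivity in the next lemma is related to Deville's results on separating polynomials [4]. Convexity allows a short direct proof.

**Lemma 2** *The function $\hat g$ is strictly convex and $Y$ is reflexive.*

*Proof.* Put $\Delta(y,h)=\hat g(y+h)+\hat g(y-h)-2\hat g(y)$. Given $\rho>0$, (4) provides $t>0$ such that $\Delta(y,h)\ge1$ when $\|y\|\le\rho$ and $\|h\|=t$. Applying (7) to $s\mapsto\Delta(y,sh)$, we obtain
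$$\Delta(y,h)\ge c_\rho\min\{\|h\|^2,\|h\|^d\}\quad\text{for }\|y\|\le\rho,\ h\in Y.$$
This gives strict convexity.

Let $D_n$ be a decreasing sequence of nonempty bounded closed convex sets. The numbers $m_n=\inf_{D_n}\hat g$ increase to a finite limit $m$. Choose $y_n\in D_n$ with $\hat g(y_n)\le m_n+1/n$. For $k\ge n$,
$$\Delta\Big(\frac{y_n+y_k}2,\frac{y_n-y_k}2\Big)\le2(m-m_n)+\frac2n.$$
Thus $(y_n)$ converges to a point of $\bigcap_nD_n$. By Šmulian's criterion, $Y$ is reflexive. □

**Theorem 3** *For a continuous convex polynomial $f$, the following statements are equivalent:*

*(i) $f$ has closed range.*

*(ii) $T$ is onto.*

*(iii) $d(h,L)\le C|h|_f$ for all $h\in X$.*

*(iv) There is a closed subspace $X_1$ of finite codimension such that $d(h,L\cap X_1)\le C|h|_f$ for all $h\in X_1$.*

*(v) $f'(X)=f'(0)+L^\perp$.*

*In this case $X/L$ is reflexive and*
$$|x|_f\le C(1+\|f'(x)\|)\quad\text{for all }x\in X. \tag{8}$$

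*Proof.* By (5), $g'(X)\subseteq T^*Y^*\subseteq L^\perp$. If $x^*\in T^*Y^*$, then $g-x^*$ is bounded below by (4). Ekeland's principle [5] then shows that $x^*$ lies in the closure of $g'(X)$. Hence (i) implies that $T^*Y^*$ is closed. By Banach's closed range theorem, the dense subspace $TX$ is closed, which is (ii).

The open mapping theorem gives (ii)⇒(iii), and (iii)⇒(iv) is trivial. Under (iv), $TX_1$ is closed, and so is its finite-dimensional extension $TX$. Thus (iv)⇒(ii).

Under (ii), every $x^*\in L^\perp$ has the form $T^*y^*$. The coercive convex function $\hat g-y^*$ attains its minimum on the reflexive space $Y$, at some point $Tx$. Then $g'(x)=x^*$. This proves (v), which implies (i).

Finally, $X/L$ is isomorphic to $Y$. Also $g(x)\le g'(x)x\le\|g'(x)\|\,d(x,L)$, so (8) follows from (iii) and (4). □

For the system (1), write $f_i=f_i(0)+\ell_i+g_i$ and $|\cdot|_i=|\cdot|_{f_i}$. Put $|x|_J=\max_{i\in J}|x|_i$, with $|x|_\emptyset=0$, and let $L_J$ be the kernel of this seminorm. By convexity, $|\cdot|_J\le|\cdot|_{f_J}\le p|\cdot|_J$. So Theorem 3 applies to $f_J$ with the seminorm $|\cdot|_J$.

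**Lemma 4** *(cf. [7]) Suppose that $f_J$ has closed range, and let $a_1,\dots,a_m\in X^*$. There is $C$, independent of $y\in X$ and $b\in\mathbb R^m$, such that whenever $P=\{z:|z-y|_J=0,\ a_k(z)\le b_k\ \forall k\}$ is nonempty,*
$$d(x,P)\le C\big(|x-y|_J+\max_k[a_k(x)-b_k]_+\big)\quad\text{for all }x\in X.$$

*Proof.* By Theorem 3, $x$ can be moved into $y+L_J$ at cost $C|x-y|_J$. On this affine subspace the inequalities factor through a fixed finite-dimensional quotient of $L_J$, where Hoffman's theorem applies. □

Consider the cone $R:=\{v\in L_I:\ell_i(v)\le0\ \forall i\}$. For $v\in R$ we have $f_i(x+v)=f_i(x)+\ell_i(v)$, so $S+R\subseteq S$.

**Lemma 5** *Suppose that $f_I$ has closed range. Then*
$$d(x,R)\le C(1+|x|_I+r(x))\quad\text{for all }x\in X. \tag{9}$$
*If $\ell_i=0$ on $R$ for every nonaffine $f_i$, then $|\cdot|_I$ and these $f_i$ are bounded on $\{r\le1\}$.*

*Proof.* Since $\ell_i(x)\le r(x)-f_i(0)$, Lemma 4 gives (9). Under the additional assumption, let $f_i$ be nonaffine and $r(x)\le1$. Then $|\ell_i(x)|\le C(1+|x|_I)$ by (9), and hence $g_i(x)\le C(1+|x|_I)$. By (4), $|x|_I^2\le C(1+|x|_I)$. The assertion follows. □

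Suppose now that $S\ne\emptyset$. Following [17], we call the inequalities indexed by $I_0$ *singular*. Averaging finitely many solutions gives one at which all the other inequalities are strict. In Sections 3 and 4 we assume $S\neq\emptyset$ and translate this solution to the origin. This affects neither (CR) nor the exponents in (2). Thus
$$\sigma_i:=-f_i(0)>0\quad(i\notin I_0),\qquad f_i(0)=0\quad(i\in I_0).$$
The singular inequalities define a closed subspace containing $S$:
$$M:=\{x:f_i(x)\le0\ \forall i\in I_0\}=\{x\in L_{I_0}:\ell_i(x)=0\ \forall i\in I_0\}. \tag{10}$$
Indeed, if $x$ belongs to the first set, then $tx\in S$ for small $t>0$. So the polynomials $t\mapsto f_i(tx)$, $i\in I_0$, vanish identically. The reverse inclusion is clear.

## 3 Lipschitzian type global error bounds

From now on, $\gamma$ and $\theta$ are the numbers in (3). For $y\in S$, put $A(y)=\{i\notin I_0:f_i(y)=0\}$. The main step is to construct a short common descent direction for these constraints.

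**Lemma 6** *Suppose that $f_I$ has closed range. Let $y\in S$, $\|e\|\le1$ and $n=\max\{1,|y|_I\}$. There is $h\in e+M$ such that*
$$f_i'(y)h\le-1\quad\text{for all }i\in A(y),\qquad \|h\|\le Cn.$$
*Under (CR), one can require $\|h\|\le Cn^{2\theta}$.*

*Proof.* Write $A=A(y)$, $n_i=|y|_i$ and $G_i=1+g_i(y)$. By (5),
$$1+\|f_i'(y)\|\le CG_i^{1-1/d_i}. \tag{11}$$

Let $J\supseteq I_0$ be such that $f_J$ has closed range. Consider the conditions
$$|w+y|_J=0,\qquad \ell_i(w)=0\ \ (i\in I_0),\qquad \ell_i(w)\le-\ell_i(y)\ \ (i\in A\cap J).$$
Since $y\in M$, they are satisfied by $-y$, and all their solutions lie in $M$. For $i\in A$ we have $\ell_i(y)=\sigma_i-g_i(y)\le\sigma_i$. Lemma 4, applied at the origin, therefore gives a solution $w_J$ with
$$\|w_J\|\le C(1+|y|_J). \tag{12}$$
For $i\in A\cap J$, (5) and (6) yield
$$f_i'(y)w_J=\ell_i(w_J)-g_i'(y)y\le-\sigma_i-cg_i(y)\le-cG_i. \tag{13}$$
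The vector $h=e+Cw_I$, with $C$ large, proves the first assertion.

Now assume (CR). By (8), there is $b_0\ge1$ such that $|\cdot|_i\le b_0$ on $S$ for every $i\notin I_\infty$. To each $i$ with $n_i>b_0$, associate the interval
$$[\,n_i^{2/d_i},\,n_i\,]\subset(1,n].$$
Let $[a_1,b_1],\dots,[a_m,b_m]$ be the connected components of the union of these intervals, in increasing order. Here $0\le m\le p$. Put $J_k=\{i:n_i\le b_k\}$ for $0\le k\le m$. Then $I_0\subseteq J_0\subseteq\dots\subseteq J_m=I$.

We construct $h_k\in e+M$ with $f_i'(y)h_k\le-1$ for $i\in A\cap J_k$. By (11)–(13), we may take $h_0=e+Cw_{J_0}$, and then $\|h_0\|\le C$.

Let $k\ge1$ and $i\in J_k\setminus J_{k-1}$. The interval associated with $i$ lies in $[a_k,b_k]$. So (4) gives $G_i^{1/d_i}\ge cn_i^{2/d_i}\ge ca_k$, and (11) gives
$$1+f_i'(y)h_{k-1}\le C(1+\|h_{k-1}\|)\,G_i/a_k.$$
For a sufficiently large constant $C'$, set
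$$h_k=h_{k-1}+C'\,\frac{1+\|h_{k-1}\|}{a_k}\,w_{J_k}.$$
By (13), $h_k$ satisfies the new inequalities and still satisfies the old ones. By (12),
$$1+\|h_k\|\le C(1+\|h_{k-1}\|)\,b_k/a_k.$$
Hence $h=h_m$ satisfies $\|h\|\le C\prod_{k=1}^mb_k/a_k$.

It remains to estimate this product when $m\ge1$. Let $U\subset(0,1]$ be the image of the union of the intervals under $s\mapsto\log s/\log n$, and let $\mu$ be its length. The product equals $n^\mu$. Since $1/t$ is decreasing,
$$\log\frac1{1-\mu}=\int_{1-\mu}^1\frac{dt}t\le\int_U\frac{dt}t\le\sum_{i\in I_\infty}\log\frac{d_i}2.$$
The last inequality holds because the interval associated with $i$ has an image of the form $[2s/d_i,s]$. Therefore $\mu\le2\theta$. □

Define the weight
$$\omega(x):=\min\Big\{(1+\|x\|)^{1/2},\ 1+\max_i\|f_i'(x)\|\Big\}.$$

**Proposition 7** *Under (CR),*
$$d(x,S)\le C\,\omega(x)^{2\theta}\big(r(x)+d(x,M)\big)\quad\text{for all }x\in X. \tag{14}$$
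*If instead $f_I$ has closed range and $|\cdot|_I$ is bounded on $S$, then (14) holds without the weight.*

*Proof.* Let $x\notin S$. Ekeland's principle gives $y\in S$ with $\|x-y\|\le2d(x,S)$ and
$$\|x-y\|\le\|x-y'\|+\tfrac12\|y'-y\|\quad\text{for all }y'\in S. \tag{15}$$
Put $\rho=2(r(x)+d(x,M))$ and choose $z\in M$ with $\|z-x\|\le\rho$. Let $h$ be given by Lemma 6 for $e=(z-x)/\rho$.

The vector $v=x-y+\rho h$ lies in $M$. For $i\in A(y)$, convexity gives $f_i'(y)v\le f_i(x)-\rho<0$. Thus $y+tv\in S$ for small $t>0$. Substituting this point in (15), we get
$$\|x-y\|\le(1-t)\|x-y\|+t\rho\|h\|+\tfrac t2\big(\|x-y\|+\rho\|h\|\big).$$
Hence $d(x,S)\le3\rho\|h\|$. This proves the second assertion.

For (14), note that $R\subseteq S$. If $r(x)\ge1+|x|_I$, then (9) already gives $d(x,S)\le Cr(x)$. Otherwise, (9) and (8) give
$$|y|_I\le|x|_I+Cd(x,S)\le C(1+|x|_I)\le C\big(1+\max_i\|f_i'(x)\|\big).$$
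Moreover, $\|y\|\le3\|x\|$ and $g_i(y)\le-f_i(0)-\ell_i(y)$. So (4) gives $|y|_I\le C(1+\|x\|)^{1/2}$. Thus $|y|_I\le C\omega(x)$, and Lemma 6 yields (14). □

Recall that the *Abadie qualification condition* (AQC) holds at $y\in S$ if the normal cone $N(S,y)$ is generated by the derivatives $f_i'(y)$ with $f_i(y)=0$.

**Theorem 8** *Assume (CR). The following statements are equivalent:*

*(i) There is $\tau>0$ such that $d(x,S)\le\tau\,\omega(x)^{2\theta}r(x)$ for all $x\in X$.*

*(ii) (AQC) holds at all points of $S$.*

*Both hold if some solution satisfies all the nonaffine inequalities strictly.*

*Proof.* Assume (i), and let $f_i'(y)h\le0$ for all $i$ active at $y\in S$. Then $r(y+th)=o(t)$ as $t\downarrow0$, so $h$ is tangent to $S$ at $y$. Farkas' lemma gives (ii).

Conversely, $S$ and $M$ coincide near the origin. So (AQC) at the origin means that $M=\{h:\ell_i(h)\le0\ \forall i\in I_0\}$. Hoffman's theorem then gives
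$$d(x,M)\le C\max_{i\in I_0}[\ell_i(x)]_+\le Cr(x), \tag{16}$$
and (i) follows from Proposition 7. Estimate (16) also holds whenever all the singular inequalities are affine, which proves the last assertion. □

In $\mathbb R^n$ this sharpens [12, Theorem 7]: only first derivatives occur, and their power is less than $1$. The next theorem is the Banach space counterpart of [12, Theorem 5]. It does not assume (CR).

**Theorem 9** *Suppose that every nonaffine $f_i$ is bounded below on $S$. The following statements are equivalent:*

*(i) There is $\tau>0$ such that $d(x,S)\le\tau r(x)$ for all $x\in X$.*

*(ii) (AQC) holds at all points of $S$, and $f_1+\dots+f_p$ has closed range.*

*Proof.* For nonaffine $f_i$, the polynomials $t\mapsto f_i(tx)$, $x\in S$, are uniformly bounded on $[0,1]$. Their coefficients are therefore bounded. Hence the $g_i$ and $|\cdot|_I$ are bounded on $S$. Now (ii)⇒(i) follows from (16) and Proposition 7.

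Assume (i). Then (AQC) holds as before. Let $T:X\to Y$ be the map associated with $f_I$, let $B$ be the unit ball of $X$, and put $X_1=\bigcap_i\ker\ell_i$. Take $h\in X_1$ with $|h|_I\le1$. By (4), $r\le C$ on $S+h$, so $S+h\subseteq S+CB$. By induction, $mh\in S+mCB$ for every $m\in\mathbb N$. Since $TS$ is bounded, dividing by $m$ gives $Th\in C\,\overline{TB}$.

Thus $\overline{TB}$ absorbs every point of $\overline{TX_1}$. It also absorbs every point of $TX$, and $Y=\overline{TX_1}+TX$ because $X_1$ has finite codimension. By Baire's theorem, $\overline{TB}$ is a neighborhood of zero. As in the proof of the open mapping theorem, $T$ is onto. Theorem 3 completes the proof. □

Let us relate this to the condition $(\mathcal A_\infty)$ of [12], which is stated for polynomials $f_i$ over a polyhedron $K$. It requires that $v\in K^\infty$ and $\max_if_i^\infty(v)=0$ imply $f_i^\infty(v)=0$ for all $i$. Here $K^\infty$ is the recession cone and $f_i^\infty$ the recession function.

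If some $v\in K^\infty$ has $\max_if_i^\infty(v)<0$, moving along $v$ gives an unweighted Lipschitzian bound on $K$ directly. Otherwise $(\mathcal A_\infty)$ implies the additional assumption of Lemma 5. If $f_I$ has closed range, the hypothesis of Theorem 9 then holds, and $I_\infty=\emptyset$ by (4) and (5). So $\theta=0$ in this case.

## 4 Hölderian global error bounds

By Proposition 7, it remains to estimate $d(x,M)$. For $J\subseteq I_0$, put
$$\pi_J(h)=|h|_J+\sum_{i\in J}|\ell_i(h)|.$$
Given $\alpha\in(0,1]$, consider the condition
$$\max_{i\in I_0\setminus J}\ell_i(h)\ge-C\,\pi_J(h)^\alpha\quad\text{for all }J\subsetneq I_0\text{ and }\|h\|\le1. \tag{17}$$

**Lemma 10** *(CR) implies (17) with $\alpha=1$. If $f_{I_0}$ has closed range and (17) holds, then, with $\beta=\prod_{i\in I_0}(\alpha/d_i)$,*
$$d(x,M)\le C\big(r(x)+r(x)^\beta\big)\quad\text{for all }x\in X. \tag{18}$$

*Proof.* Suppose that $\pi_J(h)=0$ and $\ell_i(h)<0$ for all $i\in I_0\setminus J$. Then $th$ satisfies the singular inequalities for small $t>0$, contrary to (10). So the left side of (17) is nonnegative on $\ker\pi_J$. Under (CR), Lemma 4 gives $d(h,\ker\pi_J)\le C\pi_J(h)$. This proves the first assertion.

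For the second, let $r_0$ be the residual of the singular inequalities. Suppose first that $\|x\|\le1$ and $\varepsilon:=r_0(x)\le1$. Assume that $\pi_J(x)\le C\varepsilon^a$ for some $J\subsetneq I_0$ and $0<a\le1$. This is true for $J=\emptyset$ and $a=1$.

By (17), some $i\in I_0\setminus J$ has $\ell_i(x)\ge-C\varepsilon^{a\alpha}$. Since $\ell_i(x)+g_i(x)\le\varepsilon$ and $g_i\ge0$, both $|\ell_i(x)|$ and $g_i(x)$ are at most $C\varepsilon^{a\alpha}$. By (4),
$$\pi_{J\cup\{i\}}(x)\le C\varepsilon^{a\alpha/d_i}.$$
After $|I_0|$ steps, Lemma 4 gives $d(x,M)\le C\pi_{I_0}(x)\le Cr_0(x)^\beta$. This bound on $d(x,M)$ is trivial if $\|x\|\le1$ and $r_0(x)>1$.

For general $x$, put $\delta=d(x,M)$. Since $r_0$ is invariant under translation by $M$, we may assume $\|x\|\le2\delta$. The case $\delta\le1/2$ has been treated. If $\delta>1/2$, apply the estimate to $x/(2\delta)$. By convexity, $1/2\le C(r_0(x)/(2\delta))^\beta$, so $\delta\le Cr_0(x)$. □

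**Theorem 11** *Let $f_1,\dots,f_p$ be continuous convex polynomials on a Banach space, satisfying (CR), with $S\ne\emptyset$. Let $\gamma,\theta$ be given by (3). There is $\tau>0$ such that*
$$d(x,S)\le\tau\,\omega(x)^{2\theta}\big(r(x)+r(x)^\gamma\big)\quad\text{for all }x\in X.$$
*In particular, (2) holds.*

*Proof.* Combine Proposition 7 with Lemma 10 for $\alpha=1$. □

In $\mathbb R^n$, a step in the proof of Lemma 10 that leaves $\ker\pi_J$ unchanged need not lower the exponent, and at most $n$ steps change this kernel. So $\gamma$ can be replaced by $\max\{\gamma,d^{-n}\}$, where $d=\max_id_i$. This gives global bounds with the local exponent of [19]. Together with the discussion after Theorem 9, it recovers [12, Theorems 11 and 12].

On bounded sets we can characterize error bounds for a single system without assuming (CR). Call (1) *boundedly regular* if $d(x_k,S)\to0$ for every bounded sequence with $r(x_k)\to0$.

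**Theorem 12** *Let (1) be any consistent system of continuous convex polynomials.*

*(i) It is boundedly regular if and only if $f_{I_0}$ has closed range.*

*(ii) There is $\beta>0$ such that a bound $d(x,S)\le Cr(x)^\beta$ holds on each bounded set if and only if $f_{I_0}$ has closed range and (17) holds for some $\alpha\in(0,1]$.*

*Proof.* We first show that, on each bounded set,
$$d(x,S)\le C\big(r(x)+d(x,M)\big). \tag{19}$$
This is clear if $I_0=I$. Otherwise, choose $z\in M$ with $\|x-z\|\le2d(x,M)$ and put $\sigma=\min_{i\notin I_0}\sigma_i$. By convexity, $\sigma z/(\sigma+r(z))\in S$. Since $r$ is Lipschitz on bounded sets, (19) follows.

(i) Suppose that $f_{I_0}$ has closed range. Then $X/M$ is reflexive, because $M$ has finite codimension in $L_{I_0}$. Let $(x_k)$ be bounded with $r(x_k)\to0$. Every weak subsequential limit in $X/M$ satisfies the singular inequalities, so it is zero. Hence $\ell_i(x_k)\to0$ for $i\in I_0$, and then $g_i(x_k)\to0$. By (4), Lemma 4 and (19), $d(x_k,S)\to0$.

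Suppose that $f_{I_0}$ does not have closed range. Then Theorem 3(iv) fails for $X_1=\bigcap_{i\in I_0}\ker\ell_i$. So there are $h_k\in X_1$ with $\|h_k\|\le2$, $d(h_k,M)=1$ and $|h_k|_{I_0}\to0$. For a small fixed $t>0$, we have $r(th_k)\to0$ and $d(th_k,S)\ge t$.

(ii) Sufficiency follows from (18) and (19). For necessity, (i) gives the closed range. Let $J\subsetneq I_0$ and $\|h\|\le1$, and suppose that
$$\delta:=-\max_{i\in I_0\setminus J}\ell_i(h)>0.$$
Put $x=t\delta h$, where $t>0$ is a small constant. The nonsingular inequalities hold at $x$. For $i\in I_0\setminus J$ we have $f_i(x)\le-t\delta^2+Ct^2\delta^2\le0$. Hence $r(x)\le C\pi_J(h)$.

On the other hand, for $i\in I_0\setminus J$ the functional $\ell_i$ vanishes on $S$ and $\ell_i(x)\le-t\delta^2$. So $d(x,S)\ge c\delta^2$. Thus $\delta^2\le C\pi_J(h)^\beta$, which gives (17). □

The two properties in Theorem 12 differ. With $A$ as in the introduction, consider on $\ell^2$ the inequalities $\|Ax\|^2\le0$ and $\|x\|^2\le\sum_kx_k/k$. This system is boundedly regular by (i). The points $e_k/k$ show that it has no Hölderian bound.

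## 5 Necessity of the closed range condition and sharpness of the exponents

Fix $f_1,\dots,f_p$. An *associated system* is one of the form
$$x\in K,\qquad f_i(x)\le b_i\quad(i\in J), \tag{20}$$
where $J\subseteq I$, $b\in\mathbb R^J$ and $K$ is a polyhedron. We regard it as a system of type (1), with its own solution set and residual.

**Theorem 13** *The following statements are equivalent:*

*(i) (CR) holds.*

*(ii) Every consistent associated system has a bound (2) with weight exponent less than $1/2$.*

*(iii) Every consistent associated system is boundedly regular.*

*(iv) Every associated system with a point $x_0\in K$ satisfying $f_i(x_0)<b_i$ for all $i\in J$ has a Lipschitzian bound (2) with weight exponent less than $1$.*

*(v) Every associated system whose residual has infimum zero is consistent.*

*Proof.* Condition (CR) passes to associated systems. So Theorems 11 and 8 give (i)⇒(ii) and (i)⇒(iv). The implication (ii)⇒(iii) is clear.

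(i)⇒(v). Consider a system (1) with (CR) and $\inf r=0$. We use induction on the number of inequalities, as in the finite-dimensional theory [1]. If $\ell_j(v)<0$ for some $j$ and some $v\in R$, solve the other inequalities and then move along $v$. Otherwise $R$ is a subspace of finite codimension in $L_I$, and $r$ is defined on the reflexive space $X/R$. By Lemma 5, the set $\{r\le1\}$ is bounded in $X/R$. So $r$ attains its infimum.

For the converse implications, fix $J$ and put $X_1=\bigcap_{i\in J}\ker\ell_i$.

(iii)⇒(i). Take $K=X_1$ and $b_i=f_i(0)$. All the inequalities are singular, so $f_J$ has closed range by Theorem 12(i).

(iv)⇒(i). Take $K=X_1$ and $b_i=f_i(0)+1$. Let $\eta<1$ be the weight exponent. By (4), there is $\rho>0$ such that $|\cdot|_J\le\rho$ on the solution set.

Let $h\in X_1$, $\|h\|\le3$ and $0<\varepsilon:=|h|_J\le1$. The residual at $2\rho h/\varepsilon$ is at most $C$. Applying the error bound there and rescaling, we obtain $h'\in X_1$ with
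$$|h'|_J\le\varepsilon/2,\qquad\|h'-h\|\le C\varepsilon^{1-\eta}.$$
If $\|h\|\le2$ and $\varepsilon$ is small, this step can be iterated within the ball of radius $3$. It yields $d(h,L_J\cap X_1)\le C\varepsilon^{1-\eta}$. So $|h|_J$ is bounded away from zero on the set of $h\in X_1$ with $\|h\|\le2$ and $d(h,L_J\cap X_1)=1$. By homogeneity, Theorem 3(iv) holds.

(v)⇒(i). Suppose that $f_J$ does not have closed range. Let $T:X_1\to Y$ be the map associated with the restriction of $f_J$ to $X_1$. By Theorem 3, there is $y\in Y\setminus TX_1$. Each $g_i$, $i\in J$, induces a continuous convex function $\hat g_i$ on $Y$. Choose $y_i^*\in\partial\hat g_i(y)$ and set
$$K=\{x\in X_1:y_i^*(Tx-y)=0\ \forall i\in J\},\qquad b_i=f_i(0)+\hat g_i(y).$$
A dense subspace meets a closed affine subspace of finite codimension densely. So $y\in\overline{TK}$, and the residual has infimum zero. A solution $x$ would satisfy
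$$\sum_{i\in J}\hat g_i(Tx)\le\sum_{i\in J}\big(\hat g_i(y)+y_i^*(Tx-y)\big).$$
By the strict convexity in Lemma 2, this forces $Tx=y$, a contradiction. □

The implication (i)⇒(v) extends the Frank–Wolfe type theorem of [1] to Banach spaces, with no reflexivity assumption.

**Corollary 14** *Suppose that the continuous convex polynomials $f_0,f_1,\dots,f_p$ satisfy (CR). If $S\ne\emptyset$ and $f_0$ is bounded below on $S$, then $f_0$ attains its infimum on $S$.*

*Proof.* Append the inequality $f_0\le\inf_Sf_0$ and apply Theorem 13(v). □

Finally, we show that neither exponent in (3) can be improved, even at the expense of the other.

**Theorem 15** *Prescribe finite lists of even positive degrees for $I_0$ and for $I_\infty$. There is a consistent system on a separable Hilbert space that satisfies (CR), realizes these lists, and has the following property. If (2) holds with exponents $\gamma'\in(0,1]$ and $\theta'\ge0$, then $\gamma'\le\gamma$ and $\theta'\ge\theta$.*

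*Proof.* We may take a product of systems in independent variables, so we treat the two exponents separately.

For singular degrees $m_1,\dots,m_s$, use the familiar chain (cf. [2, 17, 19])
$$\xi_1^{m_1}\le0,\qquad\xi_j^{m_j}\le\xi_{j-1}\quad(2\le j\le s).$$
Its only solution is $0$. The point with $\xi_j=\varepsilon^{1/(m_1\cdots m_j)}$ has residual $\varepsilon$ and norm at least $\varepsilon^\gamma$. Letting $\varepsilon\to0$ gives $\gamma'\le\gamma$.

A degree $2$ in the list for $I_\infty$ does not affect $\theta$, and is realized by a factor $\xi^2\le\zeta$. We add the degrees $d\ge4$ one at a time.

*The induction hypothesis.* Let $D$ be the product of the numbers $d/2$ used so far. We have a system on a separable Hilbert space $V$ that satisfies (CR) and the Slater condition. We also have numbers $1\le t_k\to\infty$, points $y_k\in S$ and $x_k=y_k+\Delta_k$ with $r(x_k)\le1$, and functionals $\rho_k\in N(S,y_k)$, such that
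$$\|y_k\|\preceq t_k^{2D},\qquad\|\Delta_k\|\preceq t_k^{D-1},\qquad\|\rho_k\|\preceq t_k^{1-D},\qquad|\rho_k(y_k)|\preceq t_k,\qquad\rho_k(\Delta_k)\to1. \tag{21}$$
Here $\alpha_k\preceq\beta_k$ means $\alpha_k\le t_k^{o(1)}\beta_k$. For $D=1$, take the inequality $v\le0$ on $\mathbb R$, with $t_k=2^k$, $y_k=0$ and $x_k=\rho_k=1$.

At the last stage, (21) gives
$$d(x_k,S)\ge\frac{\rho_k(\Delta_k)}{\|\rho_k\|}\ge t_k^{D-1-o(1)},\qquad\|x_k\|\preceq t_k^{2D}.$$
Hence $\theta'\ge(D-1)/(2D)=\theta$. So it suffices to carry out the induction step.

*The new inequality.* Let $d\ge4$ be even and put $E=Dd/2\ge2D$. Choose $1\le s_k\to\infty$, with $s_k=t_k^{o(1)}$, dominating the four factors $t_k^{o(1)}$ in (21). Put
$$a_k=s_k^2t_k^E,\qquad\nu_k=t_k^{D-1}\rho_k.$$
Then
$$\|\nu_k\|\le s_k,\qquad|\nu_k(y_k)|\le s_kt_k^D,\qquad\|y_k\|\le a_k/s_k,\qquad\|\Delta_k\|\le a_k.$$
Passing to a subsequence, we may assume that
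$$\sum_{l>k}s_l^{-1}\le a_k^{-d}\quad\text{for all }k. \tag{22}$$
On $V\times\ell^2$, define the points $\eta_k=(y_k,a_ke_k)$ and the functionals
$$\phi_k(v,u)=\nu_k(v)-\sum_{l\ge k}\frac{\nu_k(y_l)}{a_l}u_l-\frac{t_k^D}{a_k}u_k.$$
We identify $V$ with $V\times\{0\}$ and extend functionals by zero. The preceding bounds give
$$\|\phi_k-\nu_k\|\le3t_k^{D-E},\qquad\|\phi_k\|\le4s_k,\qquad\phi_k(\eta_k)=-t_k^D,\qquad\phi_l(\eta_k)=0\ \ (l<k). \tag{23}$$
Thus
$$Q(v,u)=\sum_ls_l^{-d-1}\phi_l(v,u)^d+\|v\|^2+\|u\|^2$$
is a continuous convex polynomial of degree $d$. On $V\times\ell^2\times\mathbb R^2$, add the inequality
$$f(v,u,w,z):=Q(v,u)+w^2-z\le0.$$

The seminorm $|\cdot|_f$ is equivalent to $\|(v,u,w)\|$ and dominates the earlier seminorms up to a constant. So (CR) persists, by Theorem 3. Taking $z$ large shows that the Slater condition persists and that the new solution set projects onto the old one. The derivative $f'$ is unbounded on the new solution set, since $w$ is. Hence $I_\infty$ gains exactly the new index.

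*The new points.* Consider the series in $Q$ at $\eta_k$. The terms with $l<k$ vanish together with their derivatives. By (22), the terms with $l>k$ contribute $O(1)$ to the value and to the derivative. Since $dD=2E$, we obtain
$$Q(\eta_k)=O(a_k^2),\qquad Q'(\eta_k)=-d\,s_k^{-d-1}t_k^{2E-D}\phi_k+O(a_k). \tag{24}$$
Let $R_k=Q(\eta_k+\Delta_k)-Q(\eta_k)-Q'(\eta_k)\Delta_k\ge0$. Apply the inequality
$$(a+b)^d-a^d-da^{d-1}b\le C\big(a^{d-2}b^2+b^d\big)$$
to each term of the series, and use (22) and (23). This gives
$$R_k\le C\big(1+t_k^{(d-2)D}\|\Delta_k\|^2+\|\Delta_k\|^d\big)\preceq t_k^{2E-2}. \tag{25}$$
By (24) and (25),
$$|Q(\eta_k+\Delta_k)-Q(\eta_k)|\preceq t_k^{2E-1}.$$
In particular, this difference is $o(a_k^2)$. After discarding finitely many $k$ from the sequences of points, we can choose $z_k$ and $w_k>0$ so that $f$ vanishes at both
$$\tilde y_k=(y_k,a_ke_k,a_k,z_k)\quad\text{and}\quad\tilde x_k=(x_k,a_ke_k,w_k,z_k).$$
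Then $z_k=O(a_k^2)$ and $|w_k-a_k|\preceq t_k^{E-1}$. The residual at $\tilde x_k$ is at most $1$, and the first two estimates in (21) hold with $E$ in place of $D$.

*The new normals.* Put $\lambda_k=d^{-1}s_k^{d+1}t_k^{1-2E}$ and $\tilde\rho_k=\rho_k+\lambda_kf'(\tilde y_k)$. This functional is normal to the new solution set at $\tilde y_k$. By (24),
$$\tilde\rho_k=t_k^{1-D}(\nu_k-\phi_k)+O(\lambda_ka_k),$$
so $\|\tilde\rho_k\|\preceq t_k^{1-E}$ by (23). Euler's identity gives $0\le Q'(\eta_k)\eta_k\le dQ(\eta_k)$. Hence $f'(\tilde y_k)\tilde y_k=O(a_k^2)$, and $|\tilde\rho_k(\tilde y_k)|\preceq t_k$.

Finally, $f$ vanishes at both points, so
$$\tilde\rho_k(\tilde x_k-\tilde y_k)=\rho_k(\Delta_k)-\lambda_k\big(R_k+(w_k-a_k)^2\big).$$
By (25), the subtracted term is $\preceq t_k^{-1}$, and the right side tends to $1$. Thus (21) holds with $E$ in place of $D$, which completes the induction. □

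In particular, one affine and one quartic inequality in Hilbert space can satisfy (CR) and the Slater condition and still require the weight exponent $1/4$.
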